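# Hard Terminal State Restrictions with Bounded Controls: A Controllability Criterion and a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear system with randomly varying coefficients can be brought to zero almost surely by a bounded adapted control. The coefficients are driven by an uncontrolled process with full conditional support, and they range over a compact subanalytic set. The answer is a finite subspace test that extends Kalman's condition and does not involve the law of the noise. For an arbitrary compact set of coefficients, the same test characterizes stabilizability at every rate under arbitrary switching. In the subanalytic case, when the test holds, we also prove a maximum principle for compact convex control sets under two interiority assumptions. Its adjoint equation contains a reflection term that cannot be omitted.

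## 1. Introduction

Seierstad [1] obtained a maximum principle for diffusions in which some states, influenced by noise only through their drift, must take prescribed terminal values almost surely. His controllability hypothesis [1, (2.10)] requires the convex hull of the available velocity changes to contain a ball in a mean square norm. The control must therefore act directly on every restricted state, and its effect must be unbounded. This leaves open two basic questions for bounded controls: when can a hard restriction be met, and what form does the maximum principle take? We answer them for linear equations in an uncontrolled random environment, under the assumptions of Section 2.

Later work mostly uses integrable controls. See Ankirchner, Jeanblanc and Kruse [2] and Ackermann et al. [3] for optimization, and Wang et al. [4] for $L^p$ controllability. For Itô systems with constant coefficients and square integrable controls, Lü and Wang [5] recently characterized null controllability by a subspace iteration going back to Goreac [6]. Their proof uses quadratic Lyapunov functions, which do not suffice here (Example 2).

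With bounded controls, the noise acts as an opponent who switches the coefficients at will. The classical results on such systems give sufficient matching conditions or characterize quadratic stabilizability; see Thorp and Barmish [7], Barmish [8] and Wei [9]. In discrete time, Alves Lima, Della Rossa and Girard [10] characterize stabilizability by an infinite hierarchy of matrix inequalities. For a single pair of matrices, Kalman's condition is equivalent both to null controllability and to stabilizability at every rate; see Wonham [11]. Theorem 2.1 extends these equivalences to arbitrary switching. We know of no earlier finite criterion of this generality.

Several ideas are borrowed. That almost sure constraints induce earlier state constraints is known from Rockafellar and Wets [12] and Bouchard, Elie and Imbert [13]. The link between essential suprema and games appears in Barron, Cardaliaguet and Jensen [14]. Stable sets and extremal aiming are due to Krasovskii and Subbotin [15]. We use conjugate Lyapunov functions as in Goebel et al. [16], a hierarchy of cross terms resembling Villani's [17], and increasing gains on shrinking intervals as in Coron and Nguyen [18] and in [5]. The main new ingredients are condition (2.5) and the convex construction in Lemma 3.3.

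## 2. The Control Problem and the Statement of the Results

Let $(\Omega,\mathcal F,\mathcal F_t,P)$ satisfy the usual conditions. Our basic assumptions are the following.

(A₁) $\Theta$ is a compact metric space with metric $d$. The maps $A:\Theta\to\mathbb R^{n\times n}$ and $G:\Theta\to\mathbb R^{n\times m}$ are continuous.

(A₂) $\theta_t$, $t\ge0$, is a given progressively measurable process in $\Theta$. For all $s<t$, $\vartheta\in\Theta$ and $\varepsilon>0$,

$$P\Big[\int_s^t d(\theta_r,\vartheta)\,dr<\varepsilon\ \Big|\ \mathcal F_s\Big]>0\quad\text{a.s.}\tag{2.1}$$

Irreducible finite Markov chains satisfy (A₂). By the support theorem [19], so does any continuous function, with dense range in $\Theta$, of a uniformly nondegenerate diffusion with bounded Lipschitz coefficients.

Some results need a regularity assumption.

(B) The set $\mathcal S=\{(A(\theta),G(\theta)):\theta\in\Theta\}$ is subanalytic.

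This covers finite sets, polytopes, and analytic images of boxes or of compact analytic manifolds.

Controls are progressively measurable processes in $\mathbb R^m$. Consider

$$\dot x_t=A(\theta_t)x_t+G(\theta_t)u_t,\tag{2.2}$$

$$x_T=0\quad\text{a.s.}\tag{2.3}$$

A point $x_0\in\mathbb R^n$ is *feasible* if (2.3) holds for some control bounded by a deterministic constant.

Let $W\subset\mathbb R^n$ be a subspace, and let co denote convex hull. Call $p\in W$ *hidden in $W$* if

$$W\cap\operatorname{co}\{A(\theta)^\top p:\ \theta\in\Theta,\ G(\theta)^\top p=0\}\ne\emptyset.\tag{2.4}$$

Let $W'$ be the span of the vectors hidden in $W$. Put $W_0=\mathbb R^n$ and $W_{j+1}=W_j'$. This sequence decreases and is constant from $j=n$ on. Our controllability condition is

$$W_n=\{0\}.\tag{2.5}$$

**Theorem 2.1.** *Assume* (A₁) *and* (A₂)*, and consider the following statements.*

1. *Condition* (2.5) *holds.*
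2. *For every $\lambda>0$ there are a constant $C_\lambda$ and a continuous feedback $u=\chi(\theta,x)$, uniformly Lipschitz in $x$, such that $|x_t|\le C_\lambda e^{-\lambda t}|x_0|$ along every measurable path in $\Theta$.*
3. *For some $T>0$, every $x_0$ is feasible.*
4. *There are $C$ and $N$ such that, for every $T\in(0,1]$, some feedback $u=\chi(t,\theta,x)$ gives $x_T=0$ and $|u_t|\le CT^{-N}|x_0|$ for every $x_0$ and every measurable path in $\Theta$.*

*Then $4\Rightarrow3\Rightarrow1\Leftrightarrow2$. Under* (B)*, all four statements are equivalent.*

Assumption (B) cannot be replaced by $C^\infty$ dependence on $\theta$; see Example 1.

*Remark 2.2.* If $\Theta$ is a single point, (2.5) is Kalman's condition. In general $W\mapsto W'$ is monotone, so (2.5) fails exactly when some nonzero subspace has a basis of vectors hidden in it. For finite $\Theta$ and rational data, this is decidable by Tarski's theorem.

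*Remark 2.3.* The feedbacks in statement 2 can be chosen independent of $\theta$ if and only if the family $\operatorname{co}\mathcal S$ satisfies (2.5). Compare Blanchini [20].

The criterion also applies to nonlinear equations and to restricted states driven by Brownian motion.

**Corollary 2.4.** *Assume* (A₁)*,* (A₂) *and* (B)*, and fix $T>0$. Let $\dot x=f(\theta_t,x,u)$, where $f$ is continuous, locally Lipschitz in $(x,u)$ uniformly in $\theta$, and*

$$|f(\theta,x,u)-A(\theta)x-G(\theta)u|\le b(|x|+|u|)^2\quad\text{for }|x|+|u|\le1.$$

*Then* (2.5) *holds if and only if, for some $C$, every sufficiently small $x_0$ admits a control with $x_T=0$ and $|x_t|+|u_t|\le C|x_0|$ a.s.*

**Corollary 2.5.** *Let $B$ be an $\mathcal F_t$-Brownian motion, fix $T>0$, and consider the Stratonovich equation with constant matrices*

$$dx=(Ax+Gu)\,dt+\sum_jC_jx\circ dB^j.$$

*Let $\mathcal G$ be the closed subgroup of $GL_n(\mathbb R)$ generated by the matrices $e^{sC_j}$, $s\in\mathbb R$. Every $x_0$ is feasible if and only if $\mathcal G$ is compact and the family $(g^{-1}Ag,\,g^{-1}G)$, $g\in\mathcal G$, satisfies* (2.5)*.*

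We next describe the feasible points when (2.5) may fail. For a subspace $V$, with $\inf\emptyset=\infty$, put

$$\widehat V=\Big\{x\in V:\ \sup_\theta\,\inf\{|u|:A(\theta)x+G(\theta)u\in V\}<\infty\Big\}.$$

If $\widehat V\ne V$, let $V^-=\widehat V$.

If $\widehat V=V$, let $F(\theta)x$ be the minimizing $u$. The maps $F(\theta)$ are linear and uniformly bounded on $V$. Let $\Pi(\theta)$ be the orthogonal projection onto $G(\theta)^{-1}V$, and let $\mathcal S_V$ be the closure of the set of pairs $((A+GF)|_V,\,G\Pi)$. Apply the iteration based on (2.4) to this family on $V$. Let $V^-$ be the orthogonal complement in $V$ of the last subspace obtained.

**Theorem 2.6.** *Assume* (A₁)*,* (A₂) *and* (B)*. Put $V_0=\mathbb R^n$ and $V_{j+1}=V_j^-$. For every $T>0$, the set of feasible points for* (2.2) *is $V_n$.*

For the optimization problem we add two assumptions.

(C₁) $U\subset\mathbb R^m$ is compact and convex, and $\bar u:\Theta\to\operatorname{int}U$ is continuous.

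(C₂) $\ell(t,\omega,x,u)$ is progressively measurable and $C^1$ in $(x,u)$. On each bounded set of $(x,u)$, we have $|\ell|+|\ell_x|+|\ell_u|\le\gamma_t$ for a progressively measurable $\gamma$ with $E\int_0^T\gamma_t^2dt<\infty$.

The problem is to maximize $E\int_0^T\ell(t,x_t,u_t)\,dt$ over $U$-valued controls, subject to (2.3) and

$$\dot x_t=f(\theta_t,x_t,u_t):=A(\theta_t)x_t+G(\theta_t)\big(u_t-\bar u(\theta_t)\big).\tag{2.6}$$

Controls meeting these requirements are called *admissible*.

Call a compact set $D\subset[0,T]\times\mathbb R^n$, with sections $D_t$, *stable* if the following holds. For every $(t,z)\in D$ and $\vartheta\in\Theta$, the frozen equation $\dot x=f(\vartheta,x,u)$ has a solution on $[t,T]$, starting at $z$ and with $U$-valued control, whose graph lies in $D$. Let $\mathcal R$ be the largest stable set with $\mathcal R_T=\{0\}$. We show below that it exists and has convex sections. It does not depend on the law of $\theta$.

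**Theorem 2.7.** *Assume* (A₁)*,* (A₂)*,* (B)*,* (C₁)*,* (C₂) *and* (2.5)*.*

*(a) Restriction* (2.3) *can be met by a $U$-valued control from the point $z$ at time $t$ if and only if $z\in\mathcal R_t$. For $t<T$, we have $0\in\operatorname{int}\mathcal R_t$.*

*(b) Let $x_0\in\operatorname{int}\mathcal R_0$, let $(x^*,u^*)$ be optimal, and write $\ell_x^*,\ell_u^*$ for the derivatives along this pair. On $[0,T)$ there are a càdlàg adapted process $p$ with $E|p_t|<\infty$, a local martingale $M$, and a predictable process $K$ of locally finite variation, such that*

$$dp_t=-\big(A(\theta_t)^\top p_t+\ell_x^*\big)dt+dM_t+dK_t,\tag{2.7}$$

$$\langle G(\theta_t)^\top p_t+\ell_u^*,\,v-u_t^*\rangle\le0\quad\text{for all }v\in U,\quad dt\otimes P\text{-a.e.},\tag{2.8}$$

$$\Big\langle\frac{dK}{d|K|}(t),\,z-x_t^*\Big\rangle\le0\quad\text{for all }z\in\mathcal R_t,\quad d|K|\text{-a.e., a.s.}\tag{2.9}$$

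*Moreover, for some progressively measurable $g\ge0$ with $E\int_0^Tg\,dt<\infty$, almost surely*

$$\langle p_t,z-x_t^*\rangle\ge-\Gamma_t\quad(t<T,\ z\in\mathcal R_t),\qquad \Gamma_t:=E\Big[\int_t^Tg\,ds\,\Big|\,\mathcal F_t\Big].\tag{2.10}$$

*(c) If $\ell$ is concave in $(x,u)$, every admissible control satisfying* (2.7)–(2.10) *is optimal.*

When $\ell$ is concave in $u$, (2.8) says that $u_t^*$ maximizes the Hamiltonian $\langle p_t,f\rangle+\ell$. By (2.9), $K$ acts only when $x_t^*$ lies on the boundary of $\mathcal R_t$, and then along an outer normal.

## 3. Proofs of the Theorems

We give three lemmas, followed by steps A–G. For (2.2), stability is understood with $\bar u=0$ and with $U$ a ball.

We often use the following compactness property. Suppose that initial data converge and that uniformly bounded coefficients converge in measure. Then any corresponding solutions with $U$-valued controls have a subsequence converging uniformly to a solution of the limit equation with a $U$-valued control. This follows by taking a weak limit of the controls.

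**Lemma 3.1.** *Let $x$ solve* (2.6) *on $[s,T]$ from a deterministic point, with a $U$-valued control. Let $D_t$ be the support of the law of $x_t$, for $s\le t\le T$. Then $D$ is stable and almost surely contains the graph of $x$.*

*Proof.* The paths have a common Lipschitz constant. Hence $D_t$ is Lipschitz in the Hausdorff metric, and $D$ is compact. The last assertion follows by considering rational times.

Let $z\in D_t$, $t<T$, and $\vartheta\in\Theta$. By (2.1), the event

$$\Big\{|x_t-z|<1/k,\ \int_t^Td(\theta_r,\vartheta)\,dr<1/k\Big\}$$

has positive probability. Choose in it a sample point whose path lies in $D$. As $k\to\infty$, compactness gives the required frozen solution. □

**Lemma 3.2.** *Suppose $W=W_n\ne\{0\}$. Choose a basis $\{p_i\}$ of unit vectors hidden in $W$, and put $\|z\|_W=\max_i|\langle p_i,z\rangle|$. There is a constant $c$, independent of $U$ and $T$, with the following property. If $D$ is stable for* (2.2)*, $D_t\ne\emptyset$, and $\mu(t)=\max_{z\in D_t}\|z\|_W$, then*

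$$\mu(T)\ge e^{-c(T-t)}\mu(t).\tag{3.1}$$

*Proof.* By (2.4), there are finitely many $\vartheta_{il}$ and convex weights $\alpha_{il}$ with

$$G(\vartheta_{il})^\top p_i=0,\qquad w_i:=\sum_l\alpha_{il}A(\vartheta_{il})^\top p_i\in W.$$

Choose $c$ such that $|\langle w_i,z\rangle|\le c\|z\|_W$ for all $i$ and $z$.

Take $z\in D_t$ and $i$ with $|\langle p_i,z\rangle|=\mu(t)$. Use stability successively with the values $\vartheta_{il}$, for times $\alpha_{il}h$. This leads to a point $z'\in D_{t+h}$. The control does not enter the derivative of $\langle p_i,x\rangle$, so

$$\langle p_i,z'-z\rangle=h\langle w_i,z\rangle+O(h^2),$$

uniformly on $D$. Thus $\mu(t+h)\ge(1-ch)\mu(t)-O(h^2)$. Iterate and let $h\to0$. □

Let $\mathcal H(R)$ consist of the functions $H:\mathbb R^n\to\mathbb R$ that are positively homogeneous of degree two and, away from the origin, are $C^2$ with $R^{-1}I\le D^2H\le RI$. These functions are strongly convex and have Lipschitz gradients. For $\lambda\ge2$ put

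$$\mathcal LH(p,\theta)=\langle\nabla H(p),A(\theta)^\top p\rangle+2\lambda H(p).$$

Write $a=1+\max_\theta(|A|+|G|)$.

**Lemma 3.3.** *Let $W\ne\{0\}$ be a subspace. Let $Q$ and $Q'$ be the orthogonal projections onto $W^\perp$ and $(W')^\perp$. For $\lambda\ge2$ and $0<\delta\le1$, there are $R\ge1$ and $H\in\mathcal H(R)$ such that*

$$\mathcal LH(p,\theta)\le\delta-|Q'p|+R|Qp|+R|G(\theta)^\top p|\qquad(|p|=1,\ \theta\in\Theta).\tag{3.2}$$

*Under* (B)*, one can take $R\le(\lambda/\delta)^N$ with $N$ independent of $\lambda$ and $\delta$.*

*Proof.* We first find the normal derivative that $H$ should have along $W$. Define

$$\rho(p)=\max_{v\in W^\perp,\,|v|\le1}\ \min_\theta\big\{|G^\top p|-\langle v,A^\top p\rangle\big\}.$$

This function is $a$-Lipschitz. By the minimax theorem,

$$\rho(p)=\min\big\{s+|Qw|:\ (s,w)\in\operatorname{co}\{(|G^\top p|,A^\top p):\theta\in\Theta\}\big\}.$$

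Thus $\rho\ge0$. If $p\in W$ and $\rho(p)=0$, then $p$ is hidden in $W$, and so $Q'p=0$. By compactness, there is $L\ge1$ with

$$|Q'p|\le\delta/4+L\rho(p)\qquad(p\in W,\ |p|=1).\tag{3.3}$$

Under (B), Lemma A in the appendix allows $L$ to be bounded by a polynomial in $1/\delta$.

Put $r=\delta/(16aL)$. Partition $\mathbb R^n$ into cubes of diameter $r$. On each cube take a vector attaining the maximum in the definition of $\rho$ at its centre. Convolve the resulting step function with a standard mollifier of radius $r$. We obtain a smooth map $v:\mathbb R^n\to W^\perp$ whose derivatives of order at most two are bounded by $Cr^{-2}$.

Each value $v(p)$ is an average of maximizers for points within $2r$ of $p$. Hence, for all $\theta$,

$$\langle v(p),A^\top p\rangle\le|G^\top p|-\rho(p)+4ar.$$

Together with (3.3), this gives

$$\langle Lv(p),A^\top p\rangle\le\delta/2-|Q'p|+L|G^\top p|\qquad(p\in W,\ |p|=1).\tag{3.4}$$

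We now realize $Lv$ as the normal derivative of a convex function that is small on $W$. The function

$$\psi(p)=L|p|\,\langle v(p/|p|),Qp\rangle,\qquad\psi(0)=0,$$

is positively homogeneous of degree two. Away from the origin, $|D^2\psi|\le L_1:=C_1Lr^{-2}$, with $C_1\ge1$ depending only on $n$. At unit vectors $p\in W$ we have $\psi(p)=0$ and $\nabla\psi(p)=Lv(p)$. Set

$$\varepsilon=\frac{\delta}{2(a+\lambda)},\qquad\eta=\frac{\varepsilon}{2L_1},\qquad S=I-Q+\eta^{-1}Q,$$

$$H(p)=\frac\varepsilon2|Sp|^2+\eta\,\psi(Sp).$$

Then $D^2H=S(\varepsilon I+\eta D^2\psi)S$ lies between $(\varepsilon/2)I$ and $2\varepsilon\eta^{-2}I$. At unit vectors $p\in W$,

$$H(p)=\varepsilon/2,\qquad\nabla H(p)=\varepsilon p+Lv(p).$$

By (3.4), at these points

$$\mathcal LH+|Q'p|-L|G^\top p|\le\delta.$$

The left side is Lipschitz on the unit ball, uniformly in $\theta$, with a constant polynomial in $L$, $\lambda$ and $1/\delta$. Every unit vector $p$ lies within $2|Qp|$ of a unit vector of $W$. This proves (3.2), with $R$ polynomial in the same quantities. □

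### (A) Necessity of the Controllability Condition

Clearly $4\Rightarrow3$. Suppose that (2.5) fails, and take $x_0=p_1$ from Lemma 3.2. If $x_0$ were feasible, Lemma 3.1 would give a stable set with $\mu(0)=1$ and $\mu(T)=0$, contrary to (3.1). Hence $3\Rightarrow1$.

Suppose instead that statement 2 holds, and take $\lambda>c$. Let $D$ be the closure of the union of all closed loop graphs from $x_0$ on $[0,T]$. The controls are uniformly bounded, and every path in $\Theta$ can be continued by a constant. So $D$ is stable. Now (3.1) gives $C_\lambda e^{-\lambda T}\ge e^{-cT}$ for all $T$, which is impossible. Hence $2\Rightarrow1$.

### (B) Decay at Every Rate

Assume (2.5), and let $J$ be the first index with $W_J=\{0\}$. Let $Q_j$ project onto $W_j^\perp$, so that $Q_0=0$ and $Q_J=I$.

Put $c_{J-1}=1$. For $j=J-1,\dots,0$ in turn, apply Lemma 3.3 to $W_j$ with $\delta=1/(2nc_j)$. Call the results $H_j$ and $R_j$, and put $c_{j-1}=c_jR_j$.

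Let $H=\sum_{j=0}^{J-1}c_jH_j$ and $\kappa=\sum_{j=0}^{J-1}c_jR_j$. Then $H\in\mathcal H(\kappa)$. On the unit sphere the projection terms telescope:

$$\mathcal LH\le\tfrac12+\sum_{j=0}^{J-1}\big(c_{j-1}|Q_jp|-c_j|Q_{j+1}p|\big)+\kappa|G^\top p|=-\tfrac12+\kappa|G^\top p|.$$

By homogeneity,

$$\mathcal LH(p,\theta)\le\tfrac12\kappa^2|G(\theta)^\top p|^2\quad\text{for all }p,\theta.\tag{3.5}$$

Let $H^*$ be the convex conjugate of $H$. Its gradient is $\kappa$-Lipschitz. For $p=\nabla H^*(x)$ we have $x=\nabla H(p)$ and, by Euler's identity, $H^*(x)=H(p)$. Define

$$\Psi=2\kappa H^*,\qquad\chi(\theta,x)=-\tfrac12\kappa^2G(\theta)^\top\nabla H^*(x).$$

With $R=2a\kappa^3$, we obtain from (3.5)

$$\begin{gathered}|x|^2\le\Psi(x)\le R|x|^2,\qquad|\nabla\Psi(x)|\le R|x|,\qquad|\chi(\theta,x)|\le R|x|,\\ \langle\nabla\Psi(x),Ax+G\chi\rangle\le-2\lambda\Psi(x).\end{gathered}\tag{3.6}$$

This proves $1\Rightarrow2$. Under (B), each of the finitely many steps has polynomial bounds. Hence (3.6) then holds with $R=\lambda^N$ for some fixed $N$ and all $\lambda\ge2$.

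*Proof of Remark 2.3.* The equivalence $1\Leftrightarrow2$ did not use (A₂). A Lipschitz feedback $\chi(x)$ that works for $\mathcal S$ also works for $\operatorname{co}\mathcal S$, by the relaxation theorem. This gives necessity.

Conversely, apply (3.6) to $\operatorname{co}\mathcal S$. For each unit vector $x$, the minimax theorem gives a single $u$ with $\langle\nabla\Psi,Ax+Gu\rangle\le-2\lambda\Psi$ for all pairs. A partition of unity gives a smooth choice on the sphere with bound $-\lambda\Psi$. Extend it homogeneously. □

### (C) Exact Steering

Assume (B) and (2.5), and let $T\le1$. For larger $T$, use $u=0$ after time 1. Put

$$t_k=T(1-2^{-k}),\qquad s_k=\Lambda2^k/T,\qquad\lambda_k=s_k^2,\qquad R_k=s_k^{2N},$$

where $\Lambda\ge4$ is so large that $s^{2N}e^{-s}\le2^{-8N-1}$ for $s\ge\Lambda$. On $[t_k,t_{k+1})$ use the feedback from (3.6) with rate $\lambda_k$. We only need $\dot\Psi\le-\lambda_k\Psi$, which gives

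$$|x_t|\le R_ke^{-\lambda_k(t-t_k)/2}|x_{t_k}|.\tag{3.7}$$

Let $\alpha_k=R_k^4|x_{t_k}|$. Since $\lambda_k(t_{k+1}-t_k)/2\ge s_k$,

$$\alpha_{k+1}\le2^{8N}s_k^{2N}e^{-s_k}\alpha_k\le\alpha_k/2.$$

On the $k$th interval, therefore,

$$|x_t|+|u_t|\le2\alpha_k\le2^{1-k}(\Lambda/T)^{8N}|x_0|.$$

This proves statement 4, without use of (A₂), and completes the proof of Theorem 2.1. □

*Proof of Corollary 2.4.* Assume (2.5), take $b\ge1$, and use the same feedback. While $4bR_k^3|x|\le1$, the remainder contributes at most $4bR_k^3|x|^3\le\Psi$ to $\dot\Psi$. So $\dot\Psi\le-\lambda_k\Psi$ still holds. If $8b\alpha_k\le1$, then (3.7) and continuity keep the solution in this region throughout the $k$th interval. The preceding induction thus applies whenever $8b\alpha_0\le1$.

Conversely, let $u^\varepsilon$ steer $\varepsilon z$ with the stated bounds. The uniformly bounded controls $u^\varepsilon/\varepsilon$ steer (2.2) from $z$ to within $O(\varepsilon)$ of zero. A weak limit in $L^2(dt\otimes P)$ shows that $z$ is feasible. Theorem 2.1 gives (2.5). □

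*Proof of Corollary 2.5.* Let $dg=\sum_jC_jg\circ dB^j$ with $g_0=I$. Then $z=g^{-1}x$ satisfies

$$\dot z=g^{-1}Ag\,z+g^{-1}Gu.$$

By the support theorem [19], $g_t\in\mathcal G$. Moreover, for each finite product $h$ of matrices $e^{sC_j}$, the support of $g$ contains paths that traverse a fixed arc from $I$ to $h$ arbitrarily fast and then stop.

Suppose $\mathcal G$ is compact. Since the increments $g_tg_s^{-1}$ are stationary and independent of $\mathcal F_s$, (A₂) holds with $\Theta=\mathcal G$. So does (B), because $\mathcal G$ is a compact analytic manifold. Theorem 2.1 applies.

Otherwise $\mathcal G$ is unbounded, so some $x_0$ has an unbounded orbit. Fix a bounded control. For each $h$ as above, with positive probability $x_T$ is within distance 1 of

$$e^{AT}hx_0+\int_0^Te^{A(T-t)}Gu_t\,dt.$$

Taking $|hx_0|$ large shows that (2.3) fails. □

### (D) The Feasible Subspace

Let $x_0$ be feasible, and let $D$ be given by Lemma 3.1. Suppose that all $D_t$ lie in a subspace $V$. We show that they lie in $V^-$.

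For $z\in D_t$ with $t<T$, difference quotients of a frozen solution in $D$ have a cluster point $A(\vartheta)z+G(\vartheta)v\in V$ with $v\in U$. Thus $z\in\widehat V$.

Suppose that $\widehat V=V$. Along a frozen solution in $V$, we have $u-Fx\in G^{-1}V$ a.e., while $Fx\perp G^{-1}V$. Hence $u=Fx+\Pi u$. So $D$ is stable for the reduced pairs and, by compactness, for $\mathcal S_V$. Since $D_T=\{0\}$, Lemma 3.2 gives $D_t\subset V^-$. By induction, $x_0\in V_n$.

Conversely, $V=V_n$ satisfies $V^-=V$. Thus $\mathcal S_V$ satisfies (2.5), and it is subanalytic by Lemma A. For $x_0\in V$, step C gives a bounded control $v$ steering the reduced system to zero. The control $u=Fx+\Pi v$ then steers (2.2). This proves Theorem 2.6. □

### (E) Properties of the Set $\mathcal R$

All stable sets with terminal section $\{0\}$ lie in one bounded set, and $[0,T]\times\{0\}$ is among them. The closure of their union is stable, so $\mathcal R$ exists. Taking convex hulls of sections preserves stability, so each $\mathcal R_t$ is convex.

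Shifting $\mathcal R$ to earlier times and appending zero also preserves stability. Hence $\mathcal R_t\subset\mathcal R_s$ for $s<t$. Conversely, by stability each point of $\mathcal R_s$ is within $C(t-s)$ of $\mathcal R_t$. It follows that

$$\beta(t,z)=\min_{|e|=1}\ \max_{y\in\mathcal R_t}\langle e,y-z\rangle$$

is Lipschitz. It is nonnegative exactly on $\mathcal R$, and positive exactly when $z\in\operatorname{int}\mathcal R_t$.

By Lemma 3.1, every solution with $U$-valued control that satisfies (2.3) stays in $\mathcal R$ almost surely. Statement 4 of Theorem 2.1, applied to $u-\bar u$, then shows that $\mathcal R_t$ contains a ball about zero of radius $r(t)>0$ for $t<T$.

It remains to steer from a given $(s,z)\in\mathcal R$. Divide $[s,T]$ into intervals $[t_i,t_{i+1})$ of length $h$. Let $z_i$ be the point of $\mathcal R_{t_i}$ nearest to $x_{t_i}$, and put $d_i=x_{t_i}-z_i$. On the $i$th interval let $u_t$ be the least norm minimizer of $\langle d_i,f(\theta_t,z_i,\cdot)\rangle$ over $U$. This control is progressively measurable.

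Fix a sample point, and choose $\vartheta$ maximizing $\min_{u\in U}\langle d_i,f(\vartheta,z_i,u)\rangle$. Stability gives $v\in U$ and a point

$$z'=z_i+hf(\vartheta,z_i,v)+O(h^2)\in\mathcal R_{t_{i+1}}.$$

Our choices imply $\langle d_i,f(\theta_t,z_i,u_t)-f(\vartheta,z_i,v)\rangle\le0$. Therefore

$$|d_{i+1}|^2\le|x_{t_{i+1}}-z'|^2\le(1+Ch)|d_i|^2+Ch^2.$$

Thus $|x_T|\le C\sqrt h$. A weak $L^2$ limit of these controls satisfies (2.3). This proves Theorem 2.7(a).

### (F) Penalized Problems

Under the hypotheses of (b), put

$$I(u)=E\int_0^T\big(\langle\ell_x^*,x-x^*\rangle+\langle\ell_u^*,u-u^*\rangle\big)dt.$$

The admissible controls form a convex set, so $I\le0$ on that set. Let $u^k$ maximize

$$I(u)-\tfrac12\|u-u^*\|_{L^2}^2-\tfrac k2E|x_T|^2$$

over all $U$-valued controls. The maximum exists by concavity and weak compactness, and it is nonnegative. Hence $E|x_T^k|^2\le C/k$ and $\|u^k-u^*\|_{L^2}^2\le2I(u^k)$. Every weak cluster point is admissible, so $u^k\to u^*$ in $L^2$.

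Let $\dot\Phi=A(\theta_t)\Phi$, with $\Phi_0$ the identity. Both $\Phi$ and $\Phi^{-1}$ are bounded. Define a square integrable martingale $Z^k$ and a process $p^k$ by

$$Z_t^k=E\Big[-k\Phi_T^\top x_T^k+\int_0^T\Phi_s^\top\ell_x^*\,ds\,\Big|\,\mathcal F_t\Big]=\Phi_t^\top p_t^k+\int_0^t\Phi_s^\top\ell_x^*\,ds.\tag{3.8}$$

Then $p^k$ satisfies (2.7) with $K=0$ and $p_T^k=-kx_T^k$. Integration by parts turns the first order condition for $u^k$ into

$$\langle G^\top p^k+\ell_u^*-(u^k-u^*),\,v-u^k\rangle\le0\quad\text{for all }v\in U,\text{ a.e.}\tag{3.9}$$

Let $x$ be any adapted solution on $[s,T]$ with a $U$-valued control $u$ and $x_T=0$. By (3.9), the drift of $\langle p^k,x-x^k\rangle$ is

$$-\langle\ell_x^*,x-x^k\rangle+\langle G^\top p^k,u-u^k\rangle\le g_t:=C(1+\gamma_t),\tag{3.10}$$

with $C$ independent of $k$, $s$ and $u$. The martingale part is square integrable, and the terminal value is $k|x_T^k|^2\ge0$. Using part (a) and a countable dense subset of $\mathcal R_s$, we get for each $s$, almost surely,

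$$\langle p_s^k,z-x_s^k\rangle\ge-\Gamma_s\quad\text{for all }z\in\mathcal R_s.\tag{3.11}$$

Since $x_0\in\operatorname{int}\mathcal R_0$, this bounds $E|p_0^k|$ uniformly in $k$. Now use (3.11) on the ball of radius $r(t)$, and then (3.10) with $x\equiv0$ and $u=\bar u$:

$$r(t)E|p_t^k|\le E\Gamma_t-E\langle p_t^k,x_t^k\rangle\le2E\Gamma_0+|x_0|\,E|p_0^k|.$$

Thus $\sup_kE|Z_t^k|<\infty$ for each $t<T$.

### (G) Final Proof Steps

The processes $p^k$ are bounded in $L^1([0,s]\times\Omega)$ for each $s<T$. Hence we can pass to a subsequence along which $\sup_t|x_t^k-x_t^*|\to0$ a.s. and

$$(1+\gamma+|p^k|)\big(|u^k-u^*|+|x^k-x^*|\big)\to0\quad dt\otimes P\text{-a.e.}\tag{3.12}$$

Apply Lemma B to $Z^k$, obtaining a limit $Z$ and a set $\mathcal T$ of times. Write $Z=Z_0+\widetilde M+\widetilde K$ for the canonical decomposition. Define $p$ from $Z$ as in (3.8). Then (2.7) holds with $dM=(\Phi^\top)^{-1}d\widetilde M$ and $dK=(\Phi^\top)^{-1}d\widetilde K$.

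By (3.12), replacing $(x^k,u^k)$ by $(x^*,u^*)$ in (3.9) and (3.11) causes errors that tend to zero a.e. Taking Cesàro means gives (2.8), and gives (2.10) for a.e. $t$. Right continuity and the continuity of $\mathcal R_t$ extend (2.10) to all $t<T$.

To prove (2.9), fix $e\in\mathbb Q^n$ and put

$$\Delta_t=\beta(t,x_t^*+\Phi_te),\qquad\Delta_t^k=\beta(t,x_t^k+\Phi_te).$$

These processes have a common deterministic Lipschitz constant $L$. For $t_1<t_2$ in $\mathcal T$, consider

$$\Omega_j=\{\Delta_{t_1}^k>L(t_2-t_1)\text{ for all }k\ge j\}\in\mathcal F_{t_1}.$$

On $\Omega_j$ we have $x_{t_2}^k+\Phi_{t_2}e\in\mathcal R_{t_2}$ for $k\ge j$. By (3.11), the variables $\langle Z_{t_2}^k,e\rangle$, $k\ge j$, have a common integrable lower bound there. Apply the conditional Fatou lemma to their Cesàro means and let $j\to\infty$. This gives

$$E[\langle Z_{t_2},e\rangle\mid\mathcal F_{t_1}]\le\langle Z_{t_1},e\rangle\quad\text{on }\{\Delta_{t_1}>L(t_2-t_1)\}.$$

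Let $0<s<s'<T$ be rational. On the event $\{\Delta_s>L(s'-s)\}$, the process $\langle Z,e\rangle$ is therefore a supermartingale on $\mathcal T\cap[s,s')$. By right continuity it is one on $[s,s')$. Uniqueness of the canonical decomposition shows that $\langle\widetilde K,e\rangle$ is nonincreasing there.

Every $t\in(0,T)$ with $\Delta_t>0$ lies in the interior of such an interval. Hence, a.s. and for $d|K|$-a.e. $t$, inequality (2.9) holds at all points $z=x_t^*+\Phi_te\in\operatorname{int}\mathcal R_t$ with $e$ rational. These points are dense in $\mathcal R_t$. This proves (b).

For (c), let $(x,u)$ be admissible, so that $x_t\in\mathcal R_t$. Put

$$Y_t=\langle p_t,x_t-x_t^*\rangle+\int_0^t\big(\langle\ell_x^*,x-x^*\rangle+\langle\ell_u^*,u-u^*\rangle\big)ds.$$

By (2.7),

$$dY=\langle G^\top p+\ell_u^*,u-u^*\rangle dt+\langle x-x^*,dK\rangle+\langle x-x^*,dM\rangle.$$

By (2.8) and (2.9), $Y$ is a local supermartingale with $Y_0=0$. By (2.10), it is bounded below by a martingale, so $EY_t\le0$. The expectation of the integral in $Y_t$ is then at most $E\Gamma_t$, which tends to zero as $t\uparrow T$. Thus $I(u)\le0$, and concavity gives optimality. □

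### Examples

*Example 1 (the role of (B)).* Let $\Theta=[-1,1]$, $\theta_t=\sin B_t$, and

$$\dot x_1=u_1,\qquad\dot x_2=x_1+\theta u_1+\varphi(\theta)u_2.$$

If $\varphi\equiv0$, every pair in $\operatorname{co}\mathcal S$ satisfies Kalman's condition. Yet $W_1=\mathbb R^2$, so only $x_0=0$ is feasible.

If $\varphi$ vanishes exactly at 0, then $W_1=\mathbb Re_2$ and $W_2=\{0\}$. For $\varphi(\theta)=\theta^2$, every point is therefore feasible.

For $\varphi(\theta)=e^{-1/\theta^2}$, however, no $x_0\ne0$ is feasible. Freezing $\theta=\pm\delta$ gives

$$\frac d{dt}(x_2\mp\delta x_1)=x_1+\varphi(\delta)u_2.$$

Suppose $|u|\le r$, and repeat the proof of Lemma 3.2 with the norm $\max_\pm|z_2\mp\delta z_1|$. We obtain

$$\mu(T)\ge\delta e^{-T/\delta}|x_0|-rTe^{-1/\delta^2},$$

which is positive for small $\delta$.

*Example 2 (quadratic functions do not suffice).* Let $\dot y=u$ and $\dot z=M(\theta)y$, with $y,z\in\mathbb R^3$. Here $W_1=\{(0,q)\}$, and (2.5) holds exactly when all matrices in $\operatorname{co}M(\Theta)$ are nonsingular.

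Let $\Sigma$ be a cyclic permutation matrix. Take the four values $\Sigma$ and $\Sigma+Le_ie_i^\top$, $i=1,2,3$, with $L>0$. Condition (2.5) holds because $\det(\Sigma+\operatorname{diag}(d_i))=1+d_1d_2d_3$.

Suppose there is a quadratic control Lyapunov function. Evaluate its derivative at the points where its gradient is $(0,q)$. This gives a matrix $X$ with $\langle q,MXq\rangle>0$ for all four $M$ and all $q\ne0$. Averaging over conjugation by $\Sigma$, we may take $X$ circulant, with operator norm 1.

If this were possible for arbitrarily large $L$, a limit would satisfy $q_i(Xq)_i\ge0$ for all $i$ and $q$, and hence $X=I$. It would also satisfy $\langle q,\Sigma q\rangle\ge0$, which fails at $q=(1,-1,0)$. So for large $L$ the system is not quadratically stabilizable, although all four statements of Theorem 2.1 hold.

*Example 3 (the reflection term is needed).* Let $T=1$, $x_0=0$, $U=[-2,2]$, $\dot x=u-\sin B_t$ and $\ell=x$. Then $\mathcal R_t=[t-1,1-t]$.

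The pathwise largest admissible state uses $u^*=2$ until the time $\tau\le1/2$ when it meets $1-t$. Afterwards $u^*=\sin B_t-1$. Conditions (2.7)–(2.10) hold with

$$p_t=E[(\tau-t)^+\mid\mathcal F_t],\qquad K_t=(t-\tau)^+.$$

An adjoint equation of the form in [1, (2.14)] would make $p_t+\Lambda_0t$ a martingale on $[0,1)$, for some $\Lambda_0\ge0$. On $[1/2,1)$ the control is interior a.e., so the maximum condition forces $p=0$ there. Then $\Lambda_0=0$ and $p\equiv0$. Without $K$, only the trivial pair remains.

## Appendix

Two standard tools are recorded here.

**Lemma A.** *(a) A bounded set defined from compact subanalytic sets and polynomial inequalities by Boolean operations and real quantifiers is subanalytic* [21]*.*

*(b) Let $\rho$ and $\sigma$ be continuous subanalytic functions on a compact subanalytic set, with $\rho^{-1}(0)\subset\sigma^{-1}(0)$. Then $|\rho|\ge c|\sigma|^\nu$ for some $c,\nu>0$ (Łojasiewicz's inequality* [22, Theorem 6.4]*).*

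The next lemma follows the argument of Föllmer and Kramkov [23].

**Lemma B.** *Let $Z^k$ be càdlàg martingales on $[0,T)$ with $\sup_kE|Z_s^k|<\infty$ for each $s<T$. There are a subsequence, a càdlàg process $Z$, and a set $\mathcal T\subset(0,T)$ of full measure such that the Cesàro means of $Z_t^k$ converge a.s. to $Z_t$ for every $t\in\mathcal T$. On each $[0,s]$ with $s<T$, the components of $Z$ are differences of nonnegative supermartingales.*

*Proof.* We argue componentwise. Let $s_j\uparrow T$. For each $j$, the martingales $E[(Z_{s_j}^k)^\pm\mid\mathcal F_t]$ are bounded in $L^1([0,s_j]\times\Omega)$. By Komlós' theorem [24], an $L^1$-bounded sequence has a subsequence all of whose further subsequences converge a.e. in the Cesàro sense. Take a diagonal subsequence that works for all $j$ and both signs.

By Fubini's theorem, the means converge a.s. for each $t$ in a set of full measure. By Fatou's lemma, the limits are nonnegative supermartingales indexed by that set. Their right limits along a countable dense subset are càdlàg supermartingales on $[0,s_j)$. These agree a.s. with the original limits except at the countably many times where the expectations jump. Their differences are consistent in $j$ and define $Z$. □
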